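# Overtaking and the Worst Case System Time in Multi-Server Tandem Queues

Claude

*Autonomous unpublished manuscript*

We study the worst case system time in a line of $J$ first-come first-serve multi-server queues whose primitives lie in polyhedral uncertainty sets. The closed form bounds of Bandi, Bertsimas and Youssef require equal numbers of servers, service rates and tail coefficients. They also let each queue act adversarially on its own, which excludes overtaking. We allow overtaking and optimize over the whole network. For the last job of a finite stream, we obtain an exact formula for arbitrary queues, over a shift-invariant enlargement of their service sets. When arrivals continue, this formula is no longer an upper bound. For identical queues with at least two servers and traffic intensity $\rho<1$, the steady state worst case equals the formula times $\min\{J,1/(1-\rho)\}$, up to constants that depend only on the tail coefficients. For such queues we also find the exact worst case time per queue as $J\to\infty$. With a common tail coefficient, $\rho\ge1/2$ and bounded variability, we determine the transient worst case up to constants. Finally, two-sided service constraints restore the formula up to an explicit additive error.

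*Key words:* Transient Queueing Theory, Robust Optimization, Tandem Queues, Overtaking, Heavy Tails

## 1. Introduction

Queues in series are a basic model of production lines and computing pipelines. If each queue has one server, jobs stay in order and the system time is a longest path in a grid. With several servers, a job can be passed by later jobs and then wait behind them downstream. This is a long-recognized obstacle to the analysis of system times (Whitt 1984, Boxma and Daduna 1990).

Robust queueing theory replaces distributions by constraints on partial sums. Bertsimas et al. (2011) treated single-server tandem networks, and Bandi et al. (2015) treated multi-server queues in steady state. Whitt and You (2022) developed robust approximations for networks of single-server queues. Our starting point is the manuscript *Robust Transient Multi-Server Queues and Feedforward Networks* of Bandi, Bertsimas and Youssef, henceforth BBY. A journal version appeared as Bandi et al. (2018); our comparisons and theorem numbers refer to the manuscript.

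Theorems 5–7 of BBY bound the transient system time in a line of queues with $m$ servers each, with closed forms for equal service rates and tail coefficients. They consider only the jobs up to the one being studied, and they assume that each queue maximizes its own system time. Under this assumption jobs stay in order.

The closest work on reordering is in network calculus. Rizzo and Le Boudec (2005) showed that the usual end-to-end bound fails for guaranteed rate nodes that are not first-in first-out, and gave a tight replacement. Schmitt et al. (2010, 2011) bounded delays when packets may be served in any order. We borrow two ideas from these papers: a burst can be paid for at every node, and later jobs can act as cross traffic. Their nodes may reorder packets directly. Here every queue is first-come first-serve (FCFS), and the adversary controls only arrival and service times, so their worst cases do not carry over. Our composition of single-queue bounds follows the max-plus concatenation of Chang (2000).

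### Contributions

**(a)** For the last job of a finite stream, Theorem 1 gives the exact worst case over the whole network. The queues may differ in every parameter, and the arrival epochs are arbitrary. The formula holds over service sets that contain those of BBY. Over their sets it is an upper bound with an explicit error, and it is exact for the aligned jobs defined in Section 2.

**(b)** For continuing arrivals and queues with at least two servers, Theorem 2 gives upper and lower bounds. For identical queues they match in steady state up to constants, and show that overtaking costs a factor of order $\min\{J,1/(1-\rho)\}$.

**(c)** For identical queues with at least two servers, Theorem 3 gives the transient worst case in closed form up to constants. It assumes a common tail coefficient, and its lower bound assumes $\rho\ge1/2$ and bounded variability. Theorem 4 gives the exact limit of the worst case time per queue.

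**(d)** If sums of service times are also bounded from below, Theorem 5 shows that the formula of (a) is accurate for continuing arrivals. The additive error stays bounded in heavy traffic.

Section 2 sets up the model and Section 3 proves two lemmas for a single queue. Section 4 treats queues in series, Section 5 discusses the results, and Section 6 extends (a) to trees. Section 7 concludes.

## 2. Proposed Framework

Jobs $1,2,\ldots$ enter a line of $J$ FCFS queues at epochs $A_1\le A_2\le\cdots$. Queue $j$ has $m_j$ servers. The *rank* of a job at a queue is its position in the order of entry. At queue 1 the rank is the job's index, and jobs that leave a queue simultaneously keep their order.

Service times are attached to ranks. The job of rank $i$ at queue $j$ enters at $A_i^{(j)}$, starts at $B_i^{(j)}$ and leaves at $C_i^{(j)}=B_i^{(j)}+X_i^{(j)}$. Here $B_i^{(j)}$ is the first time $s\ge A_i^{(j)}$ at which fewer than $m_j$ of $C_1^{(j)},\ldots,C_{i-1}^{(j)}$ exceed $s$. Since $A_r^{(j+1)}$ is the $r$th smallest departure epoch of queue $j$,
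$$\inf_{i\ge r}C_i^{(j)}\le A_r^{(j+1)}\le\max_{i\le r}C_i^{(j)}. \tag{1}$$

### 2.1. Uncertainty Modeling

Fix $\Gamma_a,\Gamma_j\ge0$, tail coefficients $\alpha_a,\alpha_j\in(1,2]$, and rates with $\rho_j=\lambda/(m_j\mu_j)<1$. Let
$$a(x)=\left(\frac x\lambda-\Gamma_ax^{1/\alpha_a}\right)^+,\qquad g_j(x)=\frac x{\mu_j}+\Gamma_jx^{1/\alpha_j}.$$
Each $g_j$ is increasing, concave and subadditive. The function $a$ is nondecreasing and convex, and
$$a(x)+a(y)\le a(x+y)\le a(x)+y/\lambda. \tag{2}$$

**Assumption 1.**

**(a)** *The arrival epochs belong to the set $\mathcal U^a$ defined by $A_l-A_k\ge a(l-k)$ for all $k\le l$.*

**(b)** *The service times at queue $j$ are nonnegative and belong to the set $\mathcal U_j$ defined by*
$$\sum_{i\in I}X_i^{(j)}\le g_j(|I|)$$
*for every finite set $I$ of ranks that are at least $m_j$ apart. If $m_j=1$, only intervals $I$ are constrained.*

By (2), $\mathcal U^a$ contains the *burst from job $r$*, given by $A_{r+i}=a(i)$ and $A_{r-i}=-i/\lambda$ for $i\ge0$.

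**Remark 1.** For $m_j\ge2$, Assumption 2 of BBY divides the ranks into blocks $\{1,\ldots,m_j\},\{m_j+1,\ldots,2m_j\},\ldots$ and constrains every $I$ that meets each block at most once. For $m_j=1$ their set is $\mathcal U_j$. These *block sets* are contained in $\mathcal U_j$, so all our upper bounds apply to them.

Call job $n$ *aligned* if all $m_j$ equal $m$ and $n\equiv1\pmod m$. For aligned jobs, the lower bounds of Theorems 1–4 also hold over the block sets, because their proofs then invoke Lemma 2 only with $r\equiv1\pmod m$.

### 2.2. Performance Analysis Metrics

Let $S_n$ be the total time that job $n$ spends in the network. For an infinite stream of jobs, let $\widehat S_n$ be the supremum of $S_n$ under Assumption 1. The steady state worst case is $\widehat S_\infty=\sup_n\widehat S_n$. We compare these quantities with
$$V_j(n)=\max\left\{\sum_{i=1}^jg_i(k_i+1)-a(K)\ :\ k_i\in\mathbb Z_{\ge0},\ K=\sum_{i=1}^jm_ik_i\le n-1\right\} \tag{3}$$
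and $V_j=\sup_nV_j(n)$. Let $b_j=\sum_{i\le j}g_i(1)$. Let $W_j(n)$ be the maximum of $\sum_{i\le j}g_i(x_i)-a(\sum_{i\le j}m_ix_i)$ over real $x_i\ge0$ with $\sum_im_ix_i\le n-1$. Taking $k_i=0$, taking $k_i=\lfloor x_i\rfloor$, and using subadditivity give
$$\max\{b_j,W_j(n)\}\le V_j(n)\le b_j+W_j(n). \tag{4}$$

Throughout, $\alpha$ is the smallest tail coefficient, $\beta=1-1/\alpha$, and $H_k(p)=1+p+\cdots+p^{k-1}$. The queues are *identical* if they share the parameters $m,\mu,\Gamma_s,\alpha_s$. In that case we write
$$u=\frac m\lambda,\qquad \nu=\frac{n-1}m,\qquad b=J\left(\frac1\mu+\Gamma_s\right),\qquad \Gamma=m^{1/\alpha}\Gamma_a+J^\beta\Gamma_s,\qquad h=\min\left\{J,\frac1{1-\rho}\right\}.$$
Since $\rho^k\le e^{-k(1-\rho)}$, we have
$$(1-e^{-1})\min\{k,(1-\rho)^{-1}\}\le H_k(\rho)\le\min\{k,(1-\rho)^{-1}\}. \tag{5}$$

## 3. Analysis of a Single Queue

In this section we drop the index $j$. The first lemma is the upper bound in Proposition 1 of BBY, proved for our larger sets.

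**Lemma 1. (Upper Bound on Departures)** *If $\mathbf X\in\mathcal U$, then for every rank $r$,*
$$\max_{i\le r}C_i\le\max_{0\le mk<r}\{A_{r-mk}+g(k+1)\}.$$

*Proof of Lemma 1.* Suppose job $i$ waits. Then $i>m$. At time $\max_{l\le i-m}C_l$ at most $m-1$ earlier jobs are unfinished, so $C_i\le C_l+X_i$ for some $l\le i-m$. If $m=1$, we can take $l=i-1$.

Starting from any $i\le r$, repeat this step until reaching a job that does not wait. This gives ranks $i_0<\cdots<i_k=i$, at least $m$ apart, with $C_i\le A_{i_0}+\sum_lX_{i_l}$. The sum is at most $g(k+1)$, and $i_0\le r-mk$. □

The second lemma shows that a queue can hold its jobs and release them together. With two or more servers, it can also release a chosen job last.

**Lemma 2. (Holding and Releasing Jobs)** *Suppose $A_r\ge s$. Let $k\ge0$ and $r'=r+mk$. Set $X_i=g(k+1)/(k+1)$ for $r\le i<r'+m$, and $X_i=1/\mu$ otherwise.*

**(a)** *We have $\mathbf X\in\mathcal U$, and $C_i\ge s+g(k+1)$ for all $i\ge r'$. If $r\equiv1\pmod m$, then $\mathbf X$ belongs to the block set.*

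**(b)** *Let $t\le s+g(k+1)$. There are service times $0\le\mathbf X'\le\mathbf X$ under which every job $i$ leaves by $\max(A_i,t)$, with equality for $i\ge r'$.*

**(c)** *Let $m\ge2$, $0<\eta\le1/\mu$ and $t+\eta\le s+g(k+1)$. Let $q\ge r'$ satisfy $A_q\le t$. There are service times $0\le\mathbf X'\le\mathbf X$ under which job $q$ leaves at $t+\eta$ and all other jobs behave as in (b).*

*Proof of Lemma 2.* (a) A constrained set $I$ has $p\le k+1$ elements in the window $[r,r'+m)$. Hence
$$\sum_{i\in I}X_i=\frac{|I|}\mu+p\,\Gamma(k+1)^{1/\alpha-1}\le\frac{|I|}\mu+\Gamma p^{1/\alpha}\le g(|I|).$$
If $r\equiv1\pmod m$, the window consists of $k+1$ blocks and the same argument applies to the block set.

Let $x=g(k+1)/(k+1)$. We claim that for $0\le l\le k+1$, all ranks $i\ge r+lm$ start at or after $s+lx$. This holds for $l=0$. If it holds for some $l\le k$, then the $m$ jobs of ranks $r+lm,\ldots,r+(l+1)m-1$ leave at or after $s+(l+1)x$. No later job can start before that time, which proves the claim. The cases $l=k$ and $l=k+1$ give the bound on $C_i$.

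(b) Let $X_i'=\min\{X_i,(t-B_i)^+\}$, where $B_i$ and $C_i$ refer to $\mathbf X$. We show by induction on $i$ that
$$B_i'=\min\{B_i,\max(A_i,t)\},\qquad C_i'=\min\{C_i,\max(A_i,t)\}.$$
At any time before $t$, the same earlier jobs are unfinished in both systems. So $B_i'=B_i$ if $B_i<t$, and $B_i'\ge t$ otherwise. At time $\max(A_i,t)$ all earlier jobs have left the new system, so $B_i'\le\max(A_i,t)$. This gives $B_i'$, and $C_i'$ follows from the definition of $X_i'$. By (a), $C_i\ge\max(A_i,t)$ for $i\ge r'$.

(c) Use the service times of (b), except that $X_q'=t+\eta-\min(B_q,t)$. If $B_q\le t$, then $X_q'\le X_q$ because $C_q\ge t+\eta$. Otherwise $X_q'=\eta\le1/\mu\le X_q$. The induction in (b) still applies, since job $q$ occupies only one of the $m\ge2$ servers after time $t$. □

Both kinds of service set are closed under decreasing the service times, so $\mathbf X'$ is feasible whenever $\mathbf X$ is.

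## 4. Analysis of Queues in Series

### 4.1. Worst Case Performance of the Last Job

We begin with the setting of BBY, in which only jobs $1,\ldots,n$ are present.

**Theorem 1. (Exact Worst Case System Time of the Last Job)** *Suppose that only $n$ jobs arrive, at arbitrary epochs $A_1\le\cdots\le A_n$. Then*
$$\max_{\mathbf X^{(j)}\in\,\mathcal U_j,\ j\le J}S_n=\max\left\{\sum_{j=1}^Jg_j(k_j+1)-(A_n-A_{n-K})\ :\ k_j\in\mathbb Z_{\ge0},\ K=\sum_{j=1}^Jm_jk_j\le n-1\right\}. \tag{6}$$
*In particular, the worst case over $\mathcal U^a$ is $V_J(n)$. Over the block sets, the maximum of $S_n$ is smaller by at most $\sum_j\Gamma_j$, and it is unchanged if job $n$ is aligned.*

*Proof of Theorem 1.* Job $n$ leaves the network by $\max_{i\le n}C_i^{(J)}$. Applying Lemma 1 and (1) at queues $J,J-1,\ldots,1$ gives the upper bound.

For the lower bound, fix $k_1,\ldots,k_J$. Let $r_0=n-K$, $t_0=A_{r_0}$, $r_j=r_{j-1}+m_jk_j$ and $t_j=t_{j-1}+g_j(k_j+1)$. At queue $j$ apply Lemma 2(b) with $(r,s,t)=(r_{j-1},t_{j-1},t_j)$. By (1), $A_{r_j}^{(j+1)}\ge t_j$, so the lemma applies again at the next queue. Job $n$ keeps rank $n\ge r_j$ throughout, and it leaves queue $J$ at or after $t_J$. This proves (6). The burst from job $n-K$ attains $A_n-A_{n-K}=a(K)$, which gives $V_J(n)$.

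For block sets, the aligned case follows from Lemma 2(a). In general the window meets at most $k+2$ blocks, so the value $g_j(k+2)/(k+2)$ is feasible on it. The time gained at queue $j$ then falls by
$$g_j(k+1)-\frac{k+1}{k+2}\,g_j(k+2)\le\Gamma_j\frac{(k+1)^{1/\alpha_j}}{k+2}\le\Gamma_j.\qquad\square$$

For identical queues with $\alpha_a=\alpha_s$, Eq. (4) and Hölder's inequality give
$$V_J(n)\le b+\max_{0\le x\le\nu}\left\{\Gamma x^{1/\alpha}-u(1-\rho)x\right\}. \tag{7}$$
Up to the rounding of $\nu$, this is the bound in Theorem 6 of BBY. It now holds without any assumption on how the queues act.

Theorem 1 also covers $n_0$ initial jobs, the setting of their Theorem 7. One sets $A_1=\cdots=A_{n_0}$ and replaces $A_n-A_{n-K}$ in (6) by its minimum over the arrival set.

### 4.2. Worst Case Performance with Continuing Arrivals

From now on the stream is infinite and the network starts empty.

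**Example 1.** Take three queues with $m=2$, $1/\mu=1.5$, $\lambda=1$ and $\Gamma_a=\Gamma_s=0$. Then (3) and (7) equal $4.5$ for every $n$. Let jobs arrive at times $0,1,2,\ldots$. At the first two queues, give job 1 the service times $(1.5,1.5)$, job 2 the times $(1.5,0.3)$, and job 3 the times $(0.9,0)$. Let all other service times be $1.5$. Jobs 2, 3 and 1 enter queue 3 at times $2.8$, $2.9$ and $3$. Job 1 waits until $4.3$, so $S_1=5.8$.

The following theorem measures this effect. Let $\rho_-$ and $\rho_+$ be the smallest and largest of the $\rho_j$.

**Theorem 2. (Worst Case System Time with Overtaking)** *If $m_j\ge2$ for all $j$, then for every $n$,*
$$\max_{1\le\theta\le J}H_{J-\theta+1}(\rho_-)\,V_\theta(n)\ \le\ \widehat S_n\ \le\ \min\left\{\sum_{j=1}^JV_j,\ \ (1+2^{1/\beta})\sum_{j=1}^J\left(\frac{1+\rho_+}2\right)^{J-j}V_j\right\}. \tag{8}$$
*If the queues are also identical, then $\widehat S_n\ge hV_J(n)/7$ and*
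$$\tfrac17\,hV_J\le\widehat S_\infty\le2(1+2^{1/\beta})\,hV_J. \tag{9}$$

For light tails, the upper constant in (9) is 10. The proof rests on two lemmas. Let $q_j$ be the rank of job $n$ at queue $j$, let $\tau_j$ be the time it leaves that queue, and let $\tau_0=A_n$.

**Lemma 3. (Critical Paths)** *For each $j$ there are $1\le r\le n$ and $k_1,\ldots,k_j\ge0$ such that, with $K=\sum_{i\le j}m_ik_i$,*
$$r+K\le q_j,\qquad \tau_j\le A_r+\sum_{i\le j}g_i(k_i+1),\qquad A_r+a(K)\le A_{q_j}\le\tau_{j-1}. \tag{10}$$
*If time is shifted so that $A_n=0$, then for every $p\in[0,1]$,*
$$\tau_j\le p\,\tau_{j-1}+\sum_{i\le j}g_i(k_i+1)-p\,a(K). \tag{11}$$

*Proof of Lemma 3.* We prove by induction on $j$ that for every $v\le q_j$, there are $r\le n$ and $k_1,\ldots,k_j$ with $r+K\le v$ and
$$\max_{i\le v}C_i^{(j)}\le A_r+\sum_{i\le j}g_i(k_i+1).$$
For $j=1$ this is Lemma 1, since $q_1=n$. For $j>1$, Lemma 1 bounds the left side by $A_w^{(j)}+g_j(k_j+1)$, where $w=v-m_jk_j$. Let $w'=\min(w,q_{j-1})$. We claim that
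$$A_w^{(j)}\le\max_{i\le w'}C_i^{(j-1)}.$$
If $w\le q_{j-1}$, this is (1). Otherwise $A_w^{(j)}\le A_{q_j}^{(j)}=\tau_{j-1}=C_{q_{j-1}}^{(j-1)}$. The inductive hypothesis at $w'$ completes the step.

Taking $v=q_j$ gives the first two inequalities in (10). At least $q_j$ jobs have entered the network by time $\tau_{j-1}$, so $A_r+a(K)\le A_{r+K}\le A_{q_j}\le\tau_{j-1}$. Finally, $r\le n$ gives $A_r\le0$, and so $A_r\le pA_r\le p(\tau_{j-1}-a(K))$. This proves (11). □

**Lemma 4. (Attainable Paths)** *Let $m_j\ge2$ for all $j$. Let $0\le y\le n-1$ and $k_1,\ldots,k_J\ge0$ be integers. Put $K_j=\sum_{i\le j}m_ik_i$, $t_0=0$ and $t_j=\sum_{i\le j}g_i(k_i+1)$. Suppose that for every $j$,*
$$K_j\le y\quad\text{or}\quad a(K_j)<t_{j-1}. \tag{12}$$
*Then $\widehat S_n\ge t_J-a(y)$.*

*Proof of Lemma 4.* We may assume $t_J>a(y)$. Let $r_j=n-y+K_j$, with $K_0=0$, and use the burst from job $r_0$. Then $A_n=a(y)$ and $A_{r_j}=a(K_j)$.

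Put $s_j=t_j-j\eta$. Choose $\eta>0$ small enough that $2\eta\le\min_j1/\mu_j$, that $s_J\ge A_n$, and that $a(K_j)\le s_{j-1}$ whenever $a(K_j)<t_{j-1}$. Note that $s_j\ge s_{j-1}+\eta$. Let $\theta$ be the first $j\ge1$ with $s_j\ge A_n$.

At queue $j$ we apply Lemma 2 with $(r,s,t)=(r_{j-1},s_{j-1},s_j)$. We use part (b) if $j<\theta$, and part (c) with $q=q_j$ if $j\ge\theta$. By induction on $j$, this gives three properties:

1. We have $A_{r_j}^{(j+1)}\ge s_j$, by (1).
2. Every job with index $i\ne n$ leaves queue $j$ by $\max(A_i,s_j)$.
3. Job $n$ leaves queue $j$ at time $A_n$ if $j<\theta$, and at time $s_j+\eta$ if $j\ge\theta$.

To carry out the induction we must check the hypotheses of part (c) for $j\ge\theta$. These are that job $n$ enters queue $j$ by time $s_j$, and that $q_j\ge r_j$.

Let $j=\theta$. Job $n$ enters at time $A_n\le s_\theta$. At each earlier queue, the jobs ahead of it leave by time $A_n$ and so stay ahead. Hence $q_\theta\ge n$. If the second alternative in (12) holds, then $\theta\ge2$ and $a(K_\theta)\le s_{\theta-1}<a(y)$. So $K_\theta\le y$ in either case, and $r_\theta\le n\le q_\theta$.

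Let $j>\theta$. Job $n$ enters at time $s_{j-1}+\eta\le s_j$. Either alternative in (12) gives $A_{r_j}\le s_{j-1}$. By property 2, all jobs with index at most $r_j$, other than job $n$, enter queue $j$ strictly before it. Hence $q_j\ge r_j$.

Thus $S_n=s_J+\eta-a(y)$, and we let $\eta\to0$. □

*Proof of Theorem 2.* **Lower bound.** Fix $\theta$. Let $k_1,\ldots,k_\theta$ attain $V_\theta(n)$, and put $y=K_\theta$ and $\sigma_j=t_j-a(y)$. Then $\sigma_\theta=V_\theta(n)>0$. For $j>\theta$, let $k_j$ be the largest integer such that
$$K_j-y<\lambda\sigma_{j-1}.$$
Since $\sigma_j$ increases with $j$, we have $k_j\ge0$. By (2), $a(K_j)\le a(y)+(K_j-y)/\lambda<t_{j-1}$, so (12) holds.

Maximality gives $K_j-y+m_j\ge\lambda\sigma_{j-1}$. Also $g_i(k_i+1)\ge\rho_-m_i(k_i+1)/\lambda$ for every $i$. Therefore
$$\sigma_j\ge\sigma_\theta+\frac{\rho_-}\lambda(K_j-y+m_j)\ge\sigma_\theta+\rho_-\sigma_{j-1}.$$
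Iterating and applying Lemma 4 gives $\widehat S_n\ge\sigma_J\ge H_{J-\theta+1}(\rho_-)V_\theta(n)$.

**Upper bound.** With $p=1$, Eq. (11) gives $\tau_j\le\tau_{j-1}+V_j$, which is the first bound.

Now let $p=(1+\rho_+)/2$. For real $x_1,\ldots,x_j\ge0$, write $K=\sum_im_ix_i$ and
$$G(x)=\sum_ig_i(x_i),\qquad E(x)=\sum_i\Gamma_ix_i^{1/\alpha_i}+\Gamma_aK^{1/\alpha_a},\qquad D(x)=\sum_i\frac{(1-\rho_i)m_ix_i}\lambda.$$
Let $f_p(x)=G(x)-p\,a(K)$. Since $p-\rho_i\ge(1-\rho_i)/2$,
$$f_1=\min\{G,E-D\},\qquad f_p\le\min\{G,E-D/2\}.$$
Let $c=2^{-1/\beta}$, so that $c^{1/\alpha}=2c$. Then $G(cx)\ge cG(x)$, $E(cx)\ge2cE(x)$ and $D(cx)=cD(x)$. Hence $f_1(cx)\ge cf_p(x)$ whenever $f_p(x)\ge0$. By (4), $f_1\le V_j$, so $f_p\le2^{1/\beta}V_j$. Subadditivity and (11) now give
$$\tau_j\le p\,\tau_{j-1}+b_j+2^{1/\beta}V_j\le p\,\tau_{j-1}+(1+2^{1/\beta})V_j.$$
Iterating proves (8).

**Identical queues.** The upper bound in (9) follows from $V_j\le V_J$. For the lower bound take $\theta=\lceil J/2\rceil$. Splitting $(k_1,\ldots,k_J)$ after coordinate $\theta$ and using (2) gives $V_J(n)\le2V_\theta(n)$. By (5), $H_{J-\theta+1}(\rho)\ge(1-e^{-1})h/2$. Finally, $(1-e^{-1})/4>1/7$. □

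### 4.3. Closed Forms for Identical Queues

Define
$$\nu_{\rm o}=\left(\frac{h\Gamma}u\right)^{1/\beta},\qquad \nu_{\rm r}=\left(\frac\Gamma{u(1-\rho)}\right)^{1/\beta},\qquad \nu_*=\min\{\max\{\nu,\nu_{\rm o}\},\nu_{\rm r}\}.$$
Note that $\nu_{\rm o}\le\nu_{\rm r}$. Up to a constant, $\nu_{\rm r}$ is the point at which (7) stops growing with $\nu$.

**Theorem 3. (Transient Worst Case with Overtaking)** *Consider identical queues with $m\ge2$ and $\alpha_a=\alpha_s=\alpha$. For all $n$ and $J$,*
$$\widehat S_n\le2\cdot3^{1/(\alpha-1)}\,h\left(b+\Gamma\nu_*^{1/\alpha}\right).$$
*If also $\rho\ge1/2$ and $\max\{m^{1/\alpha}\Gamma_a,\Gamma_s\}\le\kappa u$ for some $\kappa\ge1$, then*
$$\widehat S_n\ge c\,h\left(b+\Gamma\nu_*^{1/\alpha}\right),$$
*where $c>0$ depends only on $\alpha$ and $\kappa$.*

For long lines we can identify the constant. Let $\bar g$ be the linear interpolation of $g$ between integers. The function $\varphi(x)=\bar g(1+x)-ux$ is concave, is positive at $0$, and tends to $-\infty$. It therefore has a unique positive root $w$.

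**Theorem 4. (Exact Worst Case in Long Lines)** *Consider identical queues with $m\ge2$, with all parameters other than $J$ fixed. Then, uniformly in $n$,*
$$\lim_{J\to\infty}\frac{\widehat S_n}J=uw,\qquad\text{where }uw=\bar g(1+w).$$

Theorems 3 and 4 are proved in Appendix A.

### 4.4. Two-Sided Uncertainty Sets

The scenarios of Lemma 4 use long runs of zero service times. Such runs are allowed by Assumption 1 and by the sets of BBY. The limit laws that motivate these sets also suggest the constraints
$$\sum_{i=k+1}^lX_i^{(j)}\ge\frac{l-k}{\mu_j}-\Gamma_j'(l-k)^{1/\alpha_j}\qquad\text{for all }0\le k<l, \tag{13}$$
with $\Gamma_j'\ge0$. Let $\ell_j$ be the largest integer $i\ge0$ such that $i/\mu_j-\Gamma_j'i^{1/\alpha_j}\le2(m_j-1)g_j(1)$. Put $L=\sum_{j<J}\ell_j$ and $M=\sum_{j<J}(m_j-1)$.

**Theorem 5. (Worst Case under Two-Sided Constraints)** *Let $\widehat S_n'$ be the supremum of $S_n$ under Assumption 1 and (13), for arbitrary $m_j\ge1$. Then*
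$$V_J(n-M)-\frac M\lambda\le\widehat S_n'\le V_J(n+L)+\frac L\lambda,$$
*where the lower bound requires $n>M$.*

*Proof of Theorem 5.* Suppose that at some queue the job of rank $q+i$ leaves strictly before the job of rank $q$. Then ranks $q+1,\ldots,q+i$ all start in $[B_q,C_q)$. In this interval, whose length is at most $g(1)$, they use at most $m-1$ servers. At most $m-1$ of them remain at its end, each for a further time of at most $g(1)$. Their total service time is thus at most $2(m-1)g(1)$, and (13) gives $i\le\ell_j$.

It follows that $q_J\le n+L$. In Lemma 3 with $j=J$, we have $K\le n-r+L\le n+L-1$. By (2), $A_n-A_r\ge a(n-r)\ge a(K)-L/\lambda$. Substituting in (10) gives the upper bound.

For the lower bound, let $k_1,\ldots,k_J$ attain $V_J(n-M)$, and use the burst from job $r_0=n-M-K$. Define $r_j$ and $t_j$ from $r_0$ as in the proof of Theorem 1. Use the service times of Lemma 2(a), which are at least $1/\mu_j$ and so satisfy (13). All ranks from $r_J=n-M$ onward leave queue $J$ at or after $t_J$.

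When a job starts service at queue $j$, at most $m_j-1$ earlier jobs are unfinished, so it overtakes at most $m_j-1$ jobs there. Hence $q_J\ge n-M$, and $S_n\ge t_J-a(K+M)\ge t_J-a(K)-M/\lambda$. □

## 5. Insights and Computational Tractability

### 5.1. Insights

Table 1 specializes Theorem 3 to light tails. Overtaking changes the dependence on both the length of the line and the traffic intensity. When $J\ge1/(1-\rho)$, the worst case of the first job already has the steady state order.

**Table 1.** Order of the worst case for identical queues with $\alpha=2$, $m\ge2$, $\rho\ge1/2$, $u=1$, and fixed $m^{1/2}\Gamma_a$ and $\Gamma_s>0$.

| | Bound (7) | $\widehat S_n$, $J\le1/(1-\rho)$ | $\widehat S_n$, $J\ge1/(1-\rho)$ |
|---|---|---|---|
| First job | $J$ | $J^3$ | $J/(1-\rho)^2$ |
| Steady state | $J/(1-\rho)$ | $J^2/(1-\rho)$ | $J/(1-\rho)^2$ |

The gap is large at ordinary parameter values. Take $\alpha=2$, $u=\Gamma_s=1$ and $\rho=0.95$. As $J\to\infty$, the steady state value of (7) is $6.95$ per queue, while Theorem 4 gives about $438$ per queue.

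Theorem 5 locates the cause in the one-sided form of the service constraints. The numbers $L$ and $M$ depend on neither $n$ nor $\lambda$. So, for fixed service parameters, the error of $V_J$ under (13) stays bounded as the traffic intensity approaches one.

### 5.2. Computational Tractability

Dynamic programming over $(j,K)$ evaluates (3) and (6) in $O(Jn^2)$ arithmetic operations, given the values of $g_j$ and $a$. The quantity $W_J(n)$ is the value of a concave program in $J$ variables. By (4), $b_J+W_J(n)$ is within a factor of two of $V_J(n)$. Theorem 4 requires solving one scalar equation.

## 6. Feedforward Networks with Deterministic Routing

Consider a tree of multi-server queues fed at its root. Each node sends its $i$th departure to a prescribed child, as in round robin routing. Label the nodes on a path from the root $1,\ldots,J$. Let $\pi_j(i)$ be the position, among the departures of node $j$, of the $i$th job sent to node $j+1$.

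**Proposition 1. (Exact Worst Case Departure Epochs in a Tree)** *Fix the arrival epochs, and suppose that node $J$ receives at least $r$ jobs. The largest possible $r$th departure epoch of node $J$ over the sets $\mathcal U_j$ is*
$$\max\left\{A_{d_1}+\sum_{j=1}^Jg_j(k_j+1)\right\}.$$
*The maximum is over integers $k_j\ge0$ such that $e_J=r$, $d_j=e_j-m_jk_j\ge1$ and $e_{j-1}=\pi_{j-1}(d_j)$.*

*Proof of Proposition 1.* In a tree, (1) holds with $\pi_j(r)$ in place of $r$ in its two outer terms. Applying Lemma 1 backward along the path gives the upper bound.

Conversely, let $t_0=A_{d_1}$ and $t_j=t_{j-1}+g_j(k_j+1)$. Apply Lemma 2(a) at node $j$ with starting rank $d_j$ and $s=t_{j-1}$. All ranks from $e_j$ onward leave at or after $t_j$, so $A_{d_{j+1}}^{(j+1)}\ge t_j$ and the construction continues. The $r$th departure from node $J$ then occurs at or after $t_J$. □

With single servers, the $r$th departure is a fixed job. This is the setting of Proposition 2 of BBY.

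## 7. Concluding Remarks

For the last job of a finite stream, the worst case over a heterogeneous multi-server line is given exactly by (6). With continuing arrivals and identical queues of at least two servers, overtaking multiplies the steady state value by a factor of order $\min\{J,1/(1-\rho)\}$. Two-sided service constraints reduce this loss to an additive term.

For heterogeneous queues, we do not claim that the two sides of (8) are within a constant factor. We have also not treated merging routes, or expected system times and the averaging method of BBY.

## References

C. Bandi, D. Bertsimas, and N. Youssef. Robust transient multi-server queues and feedforward networks. Manuscript.

C. Bandi, D. Bertsimas, and N. Youssef. Robust queueing theory. *Operations Research*, 63, 2015.

C. Bandi, D. Bertsimas, and N. Youssef. Robust transient analysis of multi-server queueing systems and feed-forward networks. *Queueing Systems*, 89, 2018.

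D. Bertsimas, D. Gamarnik, and A. Rikun. Performance analysis of queueing networks via robust optimization. *Operations Research*, 59, 2011.

O. J. Boxma and H. Daduna. Sojourn times in queueing networks. In *Stochastic Analysis of Computer and Communication Systems*. North-Holland, 1990.

C.-S. Chang. *Performance Guarantees in Communication Networks*. Springer, 2000.

G. Rizzo and J.-Y. Le Boudec. "Pay bursts only once" does not hold for non-FIFO guaranteed rate nodes. *Performance Evaluation*, 62, 2005.

J. B. Schmitt, H. Wang, and I. Martinovic. A self-adversarial approach to delay analysis under arbitrary scheduling. *ISoLA*, 2010.

J. B. Schmitt, N. Gollan, S. Bondorf, and I. Martinovic. Pay bursts only once holds for (some) non-FIFO systems. *IEEE INFOCOM*, 2011.

W. Whitt. The amount of overtaking in a network of queues. *Networks*, 14, 1984.

W. Whitt and W. You. A robust queueing network analyzer based on indices of dispersion. *Naval Research Logistics*, 69, 2022.

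## Appendix A

### A1. Proof of Theorem 3

Choose the time unit so that $u=1$, and let $\Lambda=m^{1/\alpha}\Gamma_a$. Then $g(x)=\rho x+\Gamma_sx^{1/\alpha}$ and $a(mx)=(x-\Lambda x^{1/\alpha})^+$.

**Upper bound.** Set $A_n=0$. Let $x_j=K/m$ for the path that Lemma 3 gives at queue $j$. Subadditivity and Hölder's inequality give
$$\sum_{i\le j}g(k_i+1)\le b+\rho x_j+J^\beta\Gamma_sx_j^{1/\alpha}.$$
So (11) becomes
$$\tau_j\le p\,\tau_{j-1}+b+\Gamma x_j^{1/\alpha}-(p-\rho)x_j. \tag{14}$$

First take $p=(1+\rho)/2$. The last two terms have a negative sum when $x_j>2^{1/\beta}\nu_{\rm r}$, and $H_J(p)\le2h$. Hence
$$S_n\le2h\left(b+2^{1/(\alpha-1)}\Gamma\nu_{\rm r}^{1/\alpha}\right). \tag{15}$$

Next take $p=\rho$. Let $z=(\max_jx_j-\nu)^+$, $P=h(b+\Gamma\nu^{1/\alpha})$ and $Q=h\Gamma z^{1/\alpha}$. Then (14) and (5) give $S_n\le P+Q$.

If $z>0$, then (10) shows that job $n+mz$ arrives by time $S_n$. Thus $z-\Gamma z^{1/\alpha}\le a(mz)\le S_n$, and so $z\le P+2Q$. If $Q>P$, it follows that $z\le3h\Gamma z^{1/\alpha}$, that is, $z\le3^{1/\beta}\nu_{\rm o}$. In all cases,
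$$S_n\le2\max\left\{P,\ 3^{1/(\alpha-1)}h\Gamma\nu_{\rm o}^{1/\alpha}\right\}. \tag{16}$$
Eqs. (15) and (16) together prove the upper bound.

**Lower bound.** We write $\gtrsim$ for an inequality up to a positive constant depending only on $\alpha$ and $\kappa$. We have $\nu_*=\max\{\min(\nu,\nu_{\rm r}),\nu_{\rm o}\}$ and
$$h\Gamma\nu_{\rm o}^{1/\alpha}=\nu_{\rm o}\le2^{1/\beta}\max\left\{J(h\Gamma_s)^{1/\beta},(h\Lambda)^{1/\beta}\right\}.$$
It therefore suffices to prove three bounds:
$$\widehat S_n\gtrsim h\left(b+\Gamma\min(\nu,\nu_{\rm r})^{1/\alpha}\right),\qquad \widehat S_n\gtrsim J(h\Gamma_s)^{1/\beta},\qquad \widehat S_n\gtrsim(h\Lambda)^{1/\beta}. \tag{17}$$

*(a) The first bound.* Let $x=2^{-1/\beta}\min(\nu,\nu_{\rm r})$, so that $(1-\rho)x\le\Gamma x^{1/\alpha}/2$. Since $(\Lambda x^{1/\alpha}-x)^+\le\Lambda^{1/\beta}$, taking $x_i=x/J$ in (4) gives
$$V_J(n)\ge\Gamma x^{1/\alpha}-(1-\rho)x-\Lambda^{1/\beta}\ge\tfrac12\Gamma x^{1/\alpha}-\kappa^{1/\beta}.$$
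Also $V_J(n)\ge b\ge1/2$. Hence $\Gamma x^{1/\alpha}\le(2+4\kappa^{1/\beta})V_J(n)$. The first bound now follows from $\widehat S_n\ge hV_J(n)/7$.

*(b) A growth estimate.* Let $0\le\gamma\le\kappa$ and $\varepsilon=2^{-1/\beta}/\kappa$. We claim that
$$z_1\ge\tfrac12\quad\text{and}\quad z_j\ge\rho z_{j-1}+\gamma z_{j-1}^{1/\alpha}\ \ (j\ge2)\qquad\text{imply}\qquad z_j\ge\left(\varepsilon\gamma H_j(\rho)\right)^{1/\beta}. \tag{18}$$
This is clear if $\gamma=0$ or $j=1$. For the inductive step, write $H=H_{j-1}(\rho)$ and $Z=(\varepsilon\gamma H)^{1/\beta}$. We have $H_j(\rho)/H=\rho+1/H=1+\delta$, where $0\le\delta\le1/H\le1$. Then
$$\frac{z_j}Z\ge\rho+\frac1{\varepsilon H}=1+\delta+\frac{1/\varepsilon-1}H\ge1+\frac\delta\varepsilon\ge1+2^{1/\beta}\delta\ge(1+\delta)^{1/\beta}.$$
The last step uses the convexity of $(1+\delta)^{1/\beta}$ on $[0,1]$. This proves (18).

*(c) The second bound.* Apply Lemma 4 with $y=0$, $k_1=0$, and $K_j/m=\lceil t_{j-1}\rceil-1$ for $j\ge2$. Condition (12) holds because $a(K_j)\le K_j/m$.

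Let $z_j=t_j-t_{j-1}$. Then $k_2+1=\lceil t_1\rceil\ge z_1$, and for $j\ge3$,
$$k_j+1=\lceil t_{j-1}\rceil-\lceil t_{j-2}\rceil+1\ge z_{j-1}.$$
Thus $z_j\ge g(z_{j-1})$ and $z_1=g(1)\ge1/2$. Apply (18) with $\gamma=\Gamma_s$, sum over $j\ge J/2$, and use (5). This gives $t_J\gtrsim J(h\Gamma_s)^{1/\beta}$.

*(d) The third bound.* Apply Lemma 4 with $y=0$ and $k_1=0$. For $j\ge2$, let $k_j$ be the largest integer with $a(K_j)<t_{j-1}$. By maximality, $x=K_j/m+1$ satisfies $x-\Lambda x^{1/\alpha}\ge t_{j-1}$. In particular $x\ge t_{j-1}$, and so
$$t_j\ge\rho x\ge\rho t_{j-1}+\rho\Lambda t_{j-1}^{1/\alpha}.$$
Eq. (18) with $z_j=t_j$ and $\gamma=\rho\Lambda$, together with (5), gives $t_J\gtrsim(h\Lambda)^{1/\beta}$. This completes the proof of (17). □

### A2. Proof of Theorem 4

**Upper bound.** Set $A_n=0$, apply Lemma 3 with $j=J$, and let $x=K/(mJ)$. By concavity of $\bar g$,
$$S_n\le A_r+J\bar g(1+x)\le J\bar g(1+x).$$
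Also $A_r+a(K)\le\tau_{J-1}\le S_n$. Combining this with the first inequality above gives $a(mJx)\le J\bar g(1+x)$. Hence
$$\varphi(x)\ge-\delta_Jx^{1/\alpha_a},\qquad\text{where }\delta_J=\Gamma_am^{1/\alpha_a}J^{1/\alpha_a-1}\to0.$$

Fix $\varepsilon>0$. Since $\varphi$ is concave and $\varphi(0)>0$, the ratio $\varphi(x)/x$ is decreasing. So there is $c_\varepsilon>0$ with $\varphi(x)\le-c_\varepsilon x$ for all $x\ge w+\varepsilon$. For large $J$ these two inequalities force $x<w+\varepsilon$. Thus $\widehat S_n\le J\bar g(1+w+\varepsilon)$ for all $n$, and we let $\varepsilon\to0$.

**Lower bound.** Fix an integer $j_0$ with $(j_0-1)g(1)>uw$. In Lemma 4 take $y=0$ and $K_j/m=\lfloor(j-j_0)^+w\rfloor$.

For $j>j_0$, each $k_j$ lies in $\{\lfloor w\rfloor,\lfloor w\rfloor+1\}$. Between these two integers $\bar g(1+\cdot)$ is affine, with slope between $0$ and $g(1)$. Since $K_j/m>(j-j_0)w-1$, we obtain for all $j\ge j_0$,
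$$t_j\ge j_0\,g(1)+(j-j_0)\bar g(1+w)-g(1)>(j-j_0+1)uw.$$
For $j>j_0$ this gives $a(K_j)\le(j-j_0)uw<t_{j-1}$. For $j\le j_0$ we have $K_j=0$. So (12) holds, and Lemma 4 gives $\widehat S_n\ge(J-j_0)uw$ for all $n$ and all $J\ge j_0$. □
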